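# When Boundary Exploration Suffices in Safe Bayesian Optimization: An Odd-Cycle Criterion for Additive Kernels

Claude

*Autonomous unpublished manuscript*

***Abstract*—SafeCtrlBO combines an additive kernel with safe exploration restricted to the boundary of the certified safe set. Evaluations on that boundary eventually return almost exactly the threshold value. This article asks when they nevertheless reveal the interior of the safe set and its other components. Join two parameters whenever no kernel component contains both. For a well-specified additive Gaussian kernel, suppose that every connected component of this graph contains an odd cycle, and that the initial safe component has a regular boundary point whose normal has no zero entry. Then $T$ evaluations of the boundary and the initial point reduce the confidence width to $T^{-1/2+o(1)}$ on the whole domain. For block, complete-order, and hierarchical kernels, the graph condition is also necessary. Without it, there are instances on which every boundary rule needs $\exp(\Delta^{-c})$ evaluations to classify a point of margin $\Delta$, while sampling the entire safe set needs $\Delta^{-2-o(1)}$. For one constraint and at least three suitably constrained blocks, we also give a guarantee for disconnected safe regions whose constants do not depend on the dimension.**

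***Index Terms*—Additive Gaussian processes (GPs), boundary exploration, controller tuning, safe Bayesian optimization (BO), sample complexity.**

## I. Introduction

Tuning a controller on hardware requires running every candidate, so unsafe gains must be avoided during the search itself. Safe Bayesian optimization (BO) models each safety function by a Gaussian process (GP) and evaluates only parameters whose lower confidence bounds clear a threshold [3], [4].

Wang et al. [1] proposed SafeCtrlBO and used it to tune the nine PID gains of a gantry robot. It adopts an additive kernel [5] to save iterations, and it explores only the boundary of the certified safe set to save computation. Their exploration bound has order $(\beta\sqrt d/\epsilon)^d$ and rests on covering the safe region with evaluations. A companion paper [2] states this covering as a hypothesis. It also notes that the boundary rule is heuristic without a further geometric condition.

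The strongest guarantee we know for boundary rules is due to Prajapat et al. [6]: small uncertainty on the boundary certifies the connected safe region around the initial point. This leaves open the uncertainty inside that region and the safety of other components. Methods that control these [7], [8] may evaluate anywhere in the safe set.

There is reason to expect a loss. Boundary data mostly locate a level set, and many functions share a level set. We ask which kernels remove this ambiguity. The answer ties together the two changes made in [1], and it has three parts, all for safety functions that obey the kernel model.

1) For additive Gaussian kernels whose decoupling graph has an odd cycle in every component, the boundary and the initial point control the uncertainty on the entire domain. This holds for any number of constraints, given one boundary point in general position (Theorem 1).
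2) For block, complete-order, and hierarchical Gaussian kernels that fail this condition, boundary exploration can be exponentially slower than exploration of the whole safe set (Theorem 2).
3) For one constraint and at least three blocks that the constraint restricts, boundary exploration certifies the product of the projections of the initial component, up to an absolute factor in the margin. The block kernels need only be continuous (Theorem 3).

Several ingredients have precedents. In conjoint measurement, a single frontier can fix an additive function of three or more variables up to scale [9]. The two-variable case is the Dirichlet problem for the wave equation [10]. The linear system in Lemma 3 and its odd-cycle condition occur in rank-one matrix completion [11]. Lemma 2 is a standard type of analytic extrapolation estimate [12], and Lemma 4 is a restricted-domain variant of the stability of Pexider's equation [13]. To our knowledge, the graph criterion for level sets and the three theorems are new.

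Section II sets up the problem, and Section III proves the results. Section IV applies the criterion to common kernels, and Section V concludes.

## II. Problem Statement

### A. Additive Safety Models

The parameters range over a compact box $\mathcal A\subset\mathbb R^d$ with nonempty interior. Let $\mathcal I$ be a family of nonempty sets covering $\{1,\dots,d\}$, and let $q=\max_{I\in\mathcal I}|I|$. The kernel is

$$k(x,x')=\sum_{I\in\mathcal I}\nu_I\prod_{j\in I}\exp\Big(-\frac{(x_j-x_j')^2}{2\ell_j^2}\Big),\qquad \nu_I>0,\quad\sum_I\nu_I=1.\tag{1}$$

Its reproducing kernel Hilbert space is $\mathcal H$, with norm $\|\cdot\|$. We call $k$ *standard* if it has one of three forms.

- *Block:* $\mathcal I$ is a partition.
- *Complete-order:* $\mathcal I$ consists of all sets whose sizes lie in a given list.
- *Hierarchical:* $\mathcal I$ contains every nonempty subset of each of its members.

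The kernels in [1], [2] are of the first two forms.

*Definition 1:* The *decoupling graph* $\mathcal G$ has vertices $1,\dots,d$ and an edge $ij$ whenever no $I\in\mathcal I$ contains both $i$ and $j$.

Thus $\partial_i\partial_jf=0$ for every $f\in\mathcal H$ and every edge $ij$.

The safety functions $G_1,\dots,G_m$ satisfy $\|G_i\|\le B$, where $B\ge1$. Their *margins* are $g_i=G_i-h_i$, and $x$ is safe if $\min_ig_i(x)\ge0$. The initial point $a_0$ has positive margins. Let $\Omega$ be the component of $\{x\in\mathcal A:\min_i g_i(x)>0\}$ containing $a_0$.

*Definition 2:* A point $p\in\overline\Omega\cap\operatorname{int}\mathcal A$ is *oblique* if exactly one margin vanishes at $p$ and all first partial derivatives of that margin are nonzero at $p$.

This is a mild requirement. Suppose that $m=1$, $\overline\Omega\subset\operatorname{int}\mathcal A$, and the threshold is a regular value. Then any maximizer of $x_1+\dots+x_d$ over $\overline\Omega$ is oblique, because the gradient there is a nonzero multiple of $(1,\dots,1)$.

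### B. Boundary Exploration

Each evaluation returns all $G_i$ with conditionally $R$-sub-Gaussian noise. After evaluations at $a_1,\dots,a_n$, let $\mu_n^{(i)}$ and $\sigma_n$ be the GP posterior means and standard deviation, with nominal noise variance $\sigma_\omega^2$. Let $\gamma_n$ be the maximum of $\frac12\log\det(\mathbf I+\sigma_\omega^{-2}\mathbf K_n)$ over $n$-point designs. For $0<\delta\le1/4$, put

$$\beta_n=B+\frac R{\sigma_\omega}\sqrt{4\gamma_n+2\log(m/\delta)},\qquad l_n^{(i)}=\mu_n^{(i)}-\beta_n\sigma_n,\qquad w_n=2\beta_n\sigma_n.$$

The *confidence event* $\mathcal E$ is that $l_n^{(i)}\le G_i\le l_n^{(i)}+w_n$ on $\mathcal A$ for all $i$ and $n$. It has probability at least $1-\delta$ [14], [15]. The certified set and its boundary are

$$\mathcal S_n=\{x\in\mathcal A:\min_i(l_n^{(i)}(x)-h_i)\ge0\},\qquad\mathcal B_n=\{x\in\mathcal A:\min_i(l_n^{(i)}(x)-h_i)=0\}.$$

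A *boundary rule* is any procedure that chooses $a_{n+1}\in\mathcal B_n\cup\{a_0\}$. Such a rule is safe on $\mathcal E$. Our main example is the exploration stage of [1], with $a_0$ added as a candidate.

> **Algorithm 1.** For $n=0,1,\dots$, evaluate a maximizer $a_{n+1}$ of $\sigma_n$ over $\mathcal B_n\cup\{a_0\}$ and update the GPs.

We use two standard facts. First, the posterior covariance is the reproducing kernel of the data-augmented norm, so

$$\sigma_n(x)=\max\Big\{f(x):\ \|f\|^2+\sigma_\omega^{-2}\sum_{t=1}^nf(a_t)^2\le1\Big\}.\tag{2}$$

A maximizer $f_x$ satisfies $\|f_x\|\le1$, $f_x(x)=\sigma_n(x)$, and $|f_x|\le\sigma_n$ everywhere. Second, every sequence of evaluations satisfies [16]

$$\sum_{n<T}w_n(a_{n+1})^2\le V_T:=8(1+\sigma_\omega^2)\beta_T^2\gamma_T.\tag{3}$$

Information gain is subadditive over kernel components. For (1), this gives $\gamma_T=O(|\mathcal I|(\log T)^{q+1})$ [16], and so $V_T=O((\log T)^{2q+2})$ for a fixed problem.

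The following observation is essentially the argument of [6].

*Lemma 1:* Assume $\mathcal E$, and let $w_n<\epsilon$ on $\mathcal B_n$. Then $0\le\min_ig_i<\epsilon$ on $\mathcal B_n$. Moreover, let $\Gamma\subset\mathcal A$ be a connected set that meets $\mathcal S_n$.

a) If $\min_ig_i\ge\epsilon$ on $\Gamma$, then $\Gamma\subset\mathcal S_n$.

b) If $\min_ig_i\le0$ somewhere on $\Gamma$, then $\Gamma$ meets $\mathcal B_n$.

*Proof:* The continuous function $L=\min_i(l_n^{(i)}-h_i)$ satisfies $L\le\min_ig_i\le L+w_n$. This gives the first claim. Parts a) and b) follow from the intermediate value theorem applied to $L$. □

## III. What the Boundary Determines

### A. Convergence Under the Odd-Cycle Condition

*Theorem 1:* Let $k$ have the form (1), and let every connected component of $\mathcal G$ contain an odd cycle. Suppose that an oblique point exists, and let $g$ be the margin that vanishes there. For every $\theta\in(0,1)$ there is a constant $C$ such that the following holds on $\mathcal E$, however the evaluations were chosen. If $a_0\in\mathcal S_n$ and $w_n<\epsilon$ on $\mathcal B_n$, then

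$$w_n(x)\le\frac{|g(x)|}{g(a_0)}\,w_n(a_0)+C\beta_n\epsilon^\theta\qquad\text{for all }x\in\mathcal A.\tag{4}$$

Consequently, on $\mathcal E$, Algorithm 1 achieves $\max_{\mathcal A}w_T\le T^{-1/2+o(1)}$. After $\Delta^{-2-o(1)}$ iterations, it certifies every point whose margins are all at least $\Delta$, in every component of the safe set. These bounds are uniform over safety functions of norm at most $B$ in some $\mathcal H$-neighborhood of the given ones.

Inequality (4) is a maximum principle: apart from a small error, the only uncertainty that the boundary leaves is the scale of $g$. The proof needs two lemmas.

Let $\ell=\min_j\ell_j$. Differentiating the reproducing identity gives, for every unit vector $\xi$,

$$|\partial_\xi^Nf|\le\|f\|\,\ell^{-N}\sqrt{(2N-1)!!}\le\|f\|\,(\sqrt2/\ell)^N\sqrt{N!}.\tag{5}$$

*Lemma 2:* Let $U\subset\mathcal A$ be a ball of radius $r$, and let $F=f+c$ with $c\in\mathbb R$ and $\|f\|+|c|\le\Lambda$. For every $\theta\in(0,1)$,
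$$\max_{\mathcal A}|F|\le C\big(\sup_U|F|\big)^\theta,$$
where $C$ depends only on $\theta,r,\Lambda,\ell$, and $D=\operatorname{diam}\mathcal A$.

*Proof:* Since $|F|\le\Lambda$, it suffices to treat the case $|F|\le\eta$ on $U$ with $0<\eta<1$. Restrict $F$ to the line through the center of $U$ and a point $x\in\mathcal A$. Interpolate at $N$ nodes in $U$ with spacing $r/N$. The absolute values at $x$ of the Lagrange basis polynomials sum to at most

$$\sum_{i=0}^{N-1}\frac{(DN/r)^{N-1}}{i!\,(N-1-i)!}\le A^N,\qquad A=2\mathrm eD/r.$$

The remainder formula and (5) therefore give

$$|F(x)|\le A^N\eta+\Lambda(\sqrt2D/\ell)^N/\sqrt{N!}.$$

Take $N=\lceil(1-\theta)\log(1/\eta)/\log A\rceil$. The first term is at most $A\eta^\theta$. The second decays faster than every exponential in $N$, so it is $O(\eta)$. □

We next fix a neighborhood of the oblique point $p$. After reflecting the last axis if necessary, $\partial_dg(p)<0$. There are a box $Q=Q'\times[t_0,t_1]\subset\mathcal A$ centered at $p$ and a number $\rho>0$ with these properties:

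- On $Q$, we have $|\partial_jg|\ge\rho$ for all $j$, and all other margins are at least $\rho$.
- We have $g\ge\rho$ on the bottom face $x_d=t_0$, and $g\le-\rho$ on the top face.
- Some path joins $a_0$ to the bottom face with all margins at least $\rho$ along it.

For the first two properties, choose $[t_0,t_1]$ short and then $Q'$ small. For the third, follow a path in $\Omega$ into $Q$ and then decrease $x_d$.

All three properties survive small perturbations in $\mathcal H$ if $\rho$ is halved. Below, the constants $C$ depend only on $k,\mathcal A,B,Q,\rho,\theta$, which gives the uniformity claimed in Theorem 1.

The set $Z=\{x\in Q:g(x)=0\}$ is the graph of a smooth function $\zeta$ on $Q'$. By (5) and implicit differentiation, each derivative of $\zeta$ is bounded by such a constant.

*Lemma 3:* Under the hypotheses of Theorem 1, let $\|f\|\le1$ and $|f|\le\epsilon$ on $Z$. Then there is $\lambda\in\mathbb R$ such that $|f-\lambda g|\le C\epsilon^\theta$ on $\mathcal A$.

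*Proof:* We may assume $\epsilon\le1$. Put $v(y)=f(y,\zeta(y))$ and $\eta=\|v\|_{C^2(Q')}$. Every $C^s$ norm of $v$ is bounded by a constant. The interpolation inequality $\|v\|_{C^2}\le C_s\|v\|_{C^0}^{1-2/s}\|v\|_{C^s}^{2/s}$ [17], with $s$ large, gives

$$\eta\le C\epsilon^{\sqrt\theta}.\tag{6}$$

Regard $v$ as a function on $Q$ that does not depend on $x_d$. Both $f-v$ and $g$ are smooth multiples of $x_d-\zeta$, and the quotient for $g$ never vanishes. Hence

$$f=v+\phi g$$

for a smooth function $\phi$ on $Q$. On $Z$ we have $\phi=\partial_df/\partial_dg$, so $|\phi|\le C$ there.

Let $ij$ be an edge of $\mathcal G$. Apply $\partial_i\partial_j$ and restrict to $Z$. Since $\partial_i\partial_jf=\partial_i\partial_jg=0$ and $g=0$ on $Z$,

$$\partial_i\phi\,\partial_jg+\partial_j\phi\,\partial_ig=-\partial_i\partial_jv.$$

The ratios $s_i=\partial_i\phi/\partial_ig$ thus satisfy

$$|s_i+s_j|\le\eta/\rho^2\qquad\text{on }Z,\text{ for every edge }ij.\tag{7}$$

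Every vertex $i$ lies on a closed walk of odd length at most $3d$: go to an odd cycle, around it, and back. The alternating sum of the edge sums along this walk equals $2s_i$. Hence (7) gives $|\nabla\phi|\le C\eta$ on $Z$.

Let $p^*$ be the point of $Z$ above the center of $Q'$, and put $\lambda=\phi(p^*)$. Integration along the graph gives $|\phi-\lambda|\le C\eta$ on $Z$. For $F=f-\lambda g$, it follows that

$$|\nabla F|=|\nabla v+(\phi-\lambda)\nabla g|\le C\eta\qquad\text{on }Z.$$

We now move off $Z$. The distance from $p^*$ to $\partial Q$ is at least $1/C$. Since $|\partial_jg|\ge\rho$ on $Q$, there is a ball $U\subset Q$ about $p^*$, of radius at least $1/C$, such that every coordinate line through a point of $U$ meets $Z$. Each $i$ has a neighbor $j$ in $\mathcal G$, and $\partial_iF$ is constant along lines in direction $j$. Hence $|\nabla F|\le C\eta$ on $U$.

Also $|F(p^*)|=|f(p^*)|\le\eta$, so $|F|\le C\eta$ on $U$. The threshold of $g$ has modulus at most $B$, because $g$ has a zero. Lemma 2 therefore applies to $F$ with exponent $\sqrt\theta$, and (6) completes the proof. □

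*Proof of Theorem 1:* Since $\sigma_n\le1$, inequality (4) is trivial for $\epsilon>\rho$. Let $\epsilon\le\rho$.

By Lemma 1a), the path from $a_0$ and the bottom face of $Q$ lie in $\mathcal S_n$. By Lemma 1b), every segment parallel to the $x_d$ axis from bottom to top contains a point $b\in\mathcal B_n$. The other margins are at least $\rho$ at $b$, so $0\le g(b)<\epsilon$. Thus $b$ is within $\epsilon/\rho$ of the point of $Z$ on that segment.

Fix $x\in\mathcal A$, and take $f=f_x$ from (2). We have $|f(b)|\le\sigma_n(b)\le\epsilon$, and $f$ is Lipschitz by (5). Hence $|f|\le C\epsilon$ on $Z$. Lemma 3, evaluated at $x$ and at $a_0$, gives

$$\sigma_n(x)\le|\lambda|\,|g(x)|+C\epsilon^\theta,\qquad|\lambda|\,g(a_0)\le\sigma_n(a_0)+C\epsilon^\theta.$$

Eliminating $\lambda$ and multiplying by $2\beta_n$ proves (4).

For Algorithm 1, put $\epsilon=2\sqrt{V_T/T}=T^{-1/2+o(1)}$. By (3), some $n<T$ has $w_n<\epsilon$ on $\mathcal B_n\cup\{a_0\}$. For large $T$, this implies $a_0\in\mathcal S_n$. Then (4) gives $\sigma_T\le\sigma_n\le C\epsilon^\theta$ on $\mathcal A$. Since $\beta_T=T^{o(1)}$ and $\theta<1$ is arbitrary, the rate follows. Finally, a point whose margins are all at least $\max_{\mathcal A} w_T$ lies in $\mathcal S_T$. □

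*Remark 1:* For $m=1$, certification does not require $w_n(a_0)$ to tend to zero. If $w_n(a_0)\le g(a_0)/2$, then (4) certifies every $x$ with $g(x)\ge2C\beta_n\epsilon^\theta$. Learning the *values* of $g$ at the rate of Theorem 1 does require returning to $a_0$. Indeed, let the threshold be zero, and evaluate $a_0$ only a fixed number of times. On $\mathcal E$, we then have $\sum_{n\le T}G(a_n)^2\le V_T+O(1)$. Testing (2) with a multiple of $G$ gives $w_T(a_0)\ge c/\sqrt{\gamma_T}$.

### B. Exponential Slowdown Without Odd Cycles

A graph fails the odd-cycle condition exactly when it has a bipartite component. An isolated vertex counts as one.

*Theorem 2:* Let $k$ be a standard kernel whose decoupling graph has a bipartite component. Take one constraint with threshold zero, independent $\mathcal N(0,R^2)$ noise with $R>0$, and $a_0$ the center of $\mathcal A$. There are a line segment $\{G_t:\frac12\le t\le\frac32\}$ in $\mathcal H$ and points $y,z\in\mathcal A$ such that every $G_t$ is positive at $a_0$, has an oblique point, and satisfies $G_t(z)=t-1$. For every $B\ge1$ bounding their norms, there is $c>0$ for which the following hold.

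1) Under $G_{1/2}$, the point $y$ lies in $\Omega$. On $\mathcal E$, every boundary rule has $w_T(y)\ge c(\log T)^{-(q+1)/2}$ for all $T\ge2$.
2) Suppose that a boundary rule makes $T$ evaluations and then decides, by any method, whether $z$ is safe. If it errs with probability at most $1/4$ under both $G_{1-\Delta}$ and $G_{1+\Delta}$, and $\Delta$ is sufficiently small, then
$$T\ge\exp\big(c\,\Delta^{-1/(q+1)}\big).$$
3) Maximizing $\sigma_n$ over $\mathcal S_n\cup\{a_0\}$ instead gives $\max_{\mathcal A}w_T\le T^{-1/2+o(1)}$ on $\mathcal E$, uniformly in $t$. This rule classifies $z$ within $\Delta^{-2-o(1)}$ evaluations.

*Proof:* We construct two functions in $\mathcal H$ that vanish on the same boundary, and then bound the information available about their mixture.

*a) A second function in the model.* Translate so that $a_0=0$. Let $P\ne\emptyset$ and $P'$ be the two sides of a bipartite component. Let $4r$ be the smallest half-side of $\mathcal A$. For sets $I_j\in\mathcal I$ containing $j$, chosen below, put

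$$u_j=(r^2/d-x_j^2)\,\mathrm e^{-\kappa|x_{I_j}|^2},\qquad u=\sum_{j=1}^du_j,\qquad W=\sum_{j\in P}u_j,\qquad W'=\sum_{j\in P'}u_j.$$

For $I\in\mathcal I$ and $0<\kappa'<\min_j\ell_j^{-2}$, any polynomial in $x_I$ times $\mathrm e^{-\kappa'|x_I|^2}$ belongs to $\mathcal H$. Indeed, its Fourier transform is square integrable against the reciprocal spectral density of that kernel component [18, Th. 10.12]. Thus $u\in\mathcal H$ for small $\kappa>0$. We now choose $\phi$ so that also $\phi u\in\mathcal H$.

- *There is an isolated vertex*, say $1$. Take $P=\{1\}$, $P'=\emptyset$, $I_j\supseteq\{1,j\}$, and $\phi=x_1^2$.
- *There are two blocks*, $P$ and $P'$. Let $I_j$ be the block containing $j$, and take $\phi=W'-W$. Then $\phi u=W'^2-W^2$.
- *The kernel is hierarchical.* Take $I_j=\{j\}$ and $\phi=W'-W$. Then
$$\phi u=W'^2-W^2+(W'-W)\sum_{j\notin P\cup P'}u_j.$$
A product $u_iu_j$ occurs here only if $i=j$ or $ij$ is not an edge. In either case, $\{i,j\}\in\mathcal I$.

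These cases are exhaustive. A complete-order kernel is either first-order, and hence hierarchical, or has no edges. One block gives no edges, and three or more blocks give a connected graph with a triangle.

*b) The instances.* As $\kappa\to0$, we have, in $C^1(\mathcal A)$,

$$u\to r^2-|x|^2,\qquad\phi-\phi(0)\to|x_P|^2-|x_{P'}|^2.$$

Fix $\kappa$ small. Then $K=\{x\in\mathcal A:u(x)\ge0\}$ lies in the ball of radius $2r$. Also, $|\phi-\phi(0)|\le5r^2$ on $K$, while $\max_{\mathcal A}(\phi-\phi(0))\ge15r^2$.

Let $\chi$ be $\phi-\phi(0)$ divided by this maximum, and let $z$ be a maximizer. Then

$$\chi(0)=0,\qquad\chi\le\chi(z)=1\text{ on }\mathcal A,\qquad|\chi|\le1/3\text{ on }K.$$

In particular, $z\notin K$. Multiply $u$ by a positive constant so that $u(z)=-1$, and define

$$\psi=\chi u\in\mathcal H,\qquad G_t=u-t\psi=(1-t\chi)u.$$

Then $G_t(z)=t-1$. On $K$, we have $G_t\ge u/2\ge|\psi|$. For $t<1$, the safe set of $G_t$ is exactly $K$.

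For small $\kappa$, the first zero of $u$ on the ray through $(1,\dots,1)$ is close to $r(1,\dots,1)/\sqrt d$. No partial derivative of $u$ vanishes there, so this zero is oblique for every $G_t$. Let $y$ be $r/2$ times a coordinate vector indexed by $P$. For small $\kappa$, we have $y\in\Omega$ and $\psi(y)\ne0$.

*c) The information bound.* Let $t<1$ and assume $\mathcal E$. If $a_{n+1}=a_0$, then $\psi(a_{n+1})=0$. Otherwise $a_{n+1}\in\mathcal B_n\subset K$, and

$$|\psi(a_{n+1})|\le G_t(a_{n+1})\le w_n(a_{n+1}).$$

By (3), every boundary rule therefore satisfies

$$\sum_{n\le T}\psi(a_n)^2\le V_T.\tag{8}$$

Testing (2) with a multiple of $\psi$ gives

$$w_T(y)\ge\frac{2\beta_T|\psi(y)|}{(\|\psi\|^2+V_T/\sigma_\omega^2)^{1/2}}\ge\frac c{\sqrt{\gamma_T}}.$$

This proves 1).

For 2), halt the procedure before any evaluation that would violate (8). By the chain rule, the laws of the halted procedure under $G_{1-\Delta}$ and $G_{1+\Delta}$ have relative entropy at most $2\Delta^2V_T/R^2$.

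Consider the event that the procedure is not halted and declares $z$ unsafe. Its probability is at least $3/4-\delta\ge1/2$ under $G_{1-\Delta}$, and at most $1/4$ under $G_{1+\Delta}$. Pinsker's inequality gives $V_T\ge R^2/(16\Delta^2)$. Since $V_T=O((\log T)^{2q+2})$, part 2) follows.

For 3), choose a ball $U$ about $a_0$ on which all $G_t$ exceed a fixed positive number. By (3), some $n<T$ has $w_n<\epsilon=2\sqrt{V_T/T}$ on $\mathcal S_n\cup\{a_0\}$. For large $T$, Lemma 1a) gives $U\subset\mathcal S_n$. Lemma 2, applied to each $f_x$, then gives $\sigma_T\le\sigma_n\le C\epsilon^\theta$ on $\mathcal A$ for every $\theta<1$. □

### C. A Dimension-Free Guarantee for Three Blocks

The constant in Theorem 1 depends on the dimension and relies on analyticity. For block kernels and one constraint, both dependencies can be removed on a large part of the domain.

In this subsection, $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_M$ is a product of boxes, and $x_j$ denotes the $j$th block of $x$. The kernel is $\sum_jk_j(x_j,x_j')$, with arbitrary continuous kernels $k_j$ and $k(x,x)\le1$. There is one margin, $g=G-h$. Let $\Omega_\epsilon$ be the component of $\{g>\epsilon\}$ containing $a_0$, and let $X_j$ be its projection onto $\mathcal A_j$.

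*Theorem 3:* Suppose that $g(a_0)\ge84\epsilon$ and that $X_j\ne\mathcal A_j$ for at least three blocks. On $\mathcal E$, if $w_n<\epsilon$ on $\mathcal B_n$ and $w_n(a_0)\le g(a_0)/4$, then

$$\mathcal S_n\supseteq\{x\in X_1\times\dots\times X_M:\ g(x)\ge18\epsilon\}.\tag{9}$$

Algorithm 1 meets both width conditions at some $n<T$ whenever $V_T<T\epsilon^2$.

The proof rests on an elementary stability estimate.

*Lemma 4:* Let $H\ge2\epsilon$ and $\lambda\ge0$. Let $e_1,e_2,e_3$ be bounded functions on $[0,H]$, with $e_j(0)=0$ and $e_j\le\lambda\epsilon$ on $(H-\epsilon,H]$. Suppose that, for nonnegative $s_1,s_2,s_3$,

$$\sum_js_j=H-\epsilon\ \Longrightarrow\ \sum_je_j(s_j)\le\lambda\epsilon,\tag{10}$$

$$\sum_js_j=H\ \Longrightarrow\ \sum_je_j(s_j)\ge-\epsilon.\tag{11}$$

Then $-(3+2\lambda)\epsilon\le e_j\le(2+2\lambda)\epsilon$ for all $j$.

*Proof:* Let $E=\sup_{j,s}e_j(s)\ge0$. Taking one argument to be zero in (11) gives $e_j\ge-E-\epsilon$. By symmetry, it suffices to show that every value $\alpha=e_1(s)$ satisfies

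$$2\alpha\le E+(2+2\lambda)\epsilon.$$

This is clear for $s>H-\epsilon$. Otherwise put $s'=H-\epsilon-s$. By (10), both $e_2(s')$ and $e_3(s')$ are at most $\lambda\epsilon-\alpha$.

If $2s'\le H$, apply (11) at $(H-2s',s',s')$. This gives $2\alpha\le E+(1+2\lambda)\epsilon$.

If $2s'>H$, apply (11) at $(0,s+\epsilon,s')$ to get $e_2(s+\epsilon)\ge\alpha-(1+\lambda)\epsilon$. Then (10) at $(s,s+\epsilon,2s'-H)$ gives

$$-E-\epsilon\le e_3(2s'-H)\le(1+2\lambda)\epsilon-2\alpha,$$

as required. □

*Proof of Theorem 3:*

*a) Geometry.* Let $H$ be the maximum of $g$ over $\overline{\Omega_\epsilon}$. It is attained at a point $x^*\in\Omega_\epsilon$. Write $g(x)=H-\sum_jc_j(x_j)$, with $c_j(x_j^*)=0$.

Let $Y_j$ be the component of $\{c_j<H-\epsilon\}$ containing $x_j^*$. Moving block $j$ of $x^*$ within $Y_j$ stays in $\Omega_\epsilon$. Hence $Y_j\subset X_j$, and $c_j\ge0$ on $\overline{Y_j}$. When a path from $x^*$ first leaves $\prod_jY_j$, all $c_j$ are nonnegative and one equals $H-\epsilon$, so $g\le\epsilon$ there. Thus $X_j=Y_j$.

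Number the blocks so that $X_j\ne\mathcal A_j$ for $j=1,2,3$. For each such $j$, fix a path from $x_j^*$ up to its first exit from $X_j$. For $0\le s\le H-\epsilon$, let $\Gamma_j(s)$ be the part of this path up to the first point where $c_j=s$.

The hypothesis on $w_n(a_0)$ gives $a_0\in\mathcal S_n$. Hence $\Omega_\epsilon\subset\mathcal S_n$ by Lemma 1a).

*b) Comparing a plausible margin with $g$.* Call $f$ *plausible* if it is a sum of continuous functions of single blocks and

$$l_n-h\le f\le l_n+w_n-h.$$

Such an $f$ is nonnegative on $\mathcal S_n$ and less than $\epsilon$ on $\mathcal B_n$. Write $f(x)=\lambda H-\sum_jb_j(x_j)$, with $b_j(x_j^*)=0$ and $\lambda\ge0$. For $j\le3$, put

$$\bar b_j(s)=\max_{\Gamma_j(s)}b_j\quad(s\le H-\epsilon),\qquad\bar b_j(s)=\lambda H\quad(H-\epsilon<s\le H).$$

These functions are nonnegative. Consider the connected set $\Gamma_1(s_1)\times\Gamma_2(s_2)\times\Gamma_3(s_3)$, with the remaining blocks held at $x^*$.

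- If $\sum s_j=H-\epsilon$, the set lies in $\mathcal S_n$ by Lemma 1a). Hence $\sum\bar b_j(s_j)\le\lambda H$.
- If $\sum s_j=H$, the set meets $\mathcal B_n$ by Lemma 1b). Hence $\sum\bar b_j(s_j)\ge\lambda H-\epsilon$. This inequality is trivial when some $s_j>H-\epsilon$.

Lemma 4 therefore applies to $e_j(s)=\bar b_j(s)-\lambda s$.

Put $F=f-\lambda g$, and let $y\in\mathcal S_n\cap\prod_jX_j$ satisfy $g(y)\ge\epsilon$. Suppose that $y_j=x_j^*$ for some $j\le3$. Moving that block along $\Gamma_j(g(y)-\epsilon)$ stays in $\mathcal S_n$. Thus $f(y)\ge\bar b_j(g(y)-\epsilon)$, and

$$F(y)\ge-3(1+\lambda)\epsilon.\tag{12}$$

Suppose that $y$ agrees with $x^*$ in two of the first three blocks, $i$ and $j$. Moving them within $\Gamma_i(g(y)/2)\times\Gamma_j(g(y)/2)$ reaches $\mathcal B_n$. Thus $f(y)\le\epsilon+\bar b_i(g(y)/2)+\bar b_j(g(y)/2)$, and

$$F(y)\le(5+4\lambda)\epsilon.\tag{13}$$

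*c) The scale satisfies $\lambda\ge1/2$.* For a set $J$ of blocks, let $x[J]$ agree with $x$ on $J$ and with $x^*$ elsewhere. The function $F$ is additive and $F(x^*)=0$. Hence $F(x)=\sum_JF(x[J])$ over any partition of the blocks.

Partition the blocks into three sets, each containing one of $1,2,3$. Each $a_0[J]$ lies in $\Omega_\epsilon$, since resetting blocks to $x^*$ along a path in $\Omega_\epsilon$ cannot decrease $g$. By (13),

$$\tfrac34g(a_0)\le f(a_0)\le\lambda g(a_0)+(15+12\lambda)\epsilon.$$

If $\lambda<1/2$, this gives $g(a_0)<84\epsilon$, a contradiction.

*d) Induction.* Let $x$ belong to the right side of (9). We induct on the number of blocks in which $x$ differs from $x^*$. If there is at most one, then $x\in\Omega_\epsilon\subset\mathcal S_n$.

Otherwise, split these blocks into nonempty sets $J$ and $J'$, neither containing both $1$ and $2$. The points $x[J]$ and $x[J']$ have margin at least $g(x)$, so they lie in $\mathcal S_n$ by induction. Applying (12) to both gives, for every plausible $f$,

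$$f(x)\ge\lambda g(x)-6(1+\lambda)\epsilon\ge(12\lambda-6)\epsilon\ge0.$$

The function $\mu_n-\beta_nf_x-h$, with $f_x$ from (2), is plausible and equals $l_n(x)-h$ at $x$. Hence $x\in\mathcal S_n$.

The last assertion of the theorem follows from (3). □

### D. Sample Complexity

For standard Gaussian kernels, Theorems 1 and 2 give a dichotomy among instances with an oblique point. Under the odd-cycle condition, classifying points of margin $\Delta$ by a boundary rule costs $\Delta^{-2-o(1)}$ evaluations. Otherwise it can cost $\exp(\Delta^{-\Omega(1)})$.

The exponent $2$ cannot be improved by any rule, safe or not. If $G(z)=h$, the observation laws under $G\pm\Delta k(\cdot,z)$ with Gaussian noise have relative entropy at most $2T\Delta^2/R^2$.

For $M$ Gaussian blocks of bounded size, with fixed side lengths and lengthscales, Theorem 3 needs $\tilde O(M(B^2+M)/\epsilon^2)$ evaluations. The bound in [1] is exponential in the dimension, and the guarantee in [6] concerns only the initial component.

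The set (9) can meet exponentially many components. For example, take $d\ge6$ scalar blocks. Let each $c_j$ have wells at levels $0$ and $H/d$, separated by a pass at level $3H/4$, and let it exceed $H$ at both ends of its range. Start at $x^*$, with $\epsilon\le H/84$. Placing $\lfloor d/2\rfloor$ coordinates in their second wells gives margin at least $H/2$, and no pass can then be crossed safely. These $\binom d{\lfloor d/2\rfloor}$ points lie in distinct safe components, and all are certified by Theorem 3.

## IV. Examples

Table I evaluates the criterion for common Gaussian kernels.

**TABLE I. The Odd-Cycle Condition for Standard Kernels**

| Kernel | Decoupling graph | Condition holds |
|---|---|---|
| First-order additive | Complete | iff $d\ge3$ |
| $M$ disjoint blocks | Complete $M$-partite | iff $M\ge3$ |
| Singletons and neighboring pairs in a chain | Complement of a path | iff $d\ge5$ |
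| Singletons and neighboring pairs in a ring | Complement of a cycle | iff $d\ge5$ |
| One parameter interacting with all others | Has an isolated vertex | never |
| Complete order $\ge2$, including the squared-exponential kernel | No edges | never |

The gantry of [1] sits at the threshold. With one block per PID controller, there are three blocks and the condition holds. It still holds after adding a component that couples the proportional gains of the two parallel carriages. It fails if those two controllers are merged into one block of six gains.

The all-orders kernel used on hardware in [2] also fails the condition. Theorem 2 is a worst-case statement, so it does not dispute the experiments reported there. It shows that, for such kernels, a polynomial guarantee on the whole safe set requires evaluations beyond $\mathcal B_n\cup\{a_0\}$.

## V. Conclusion

The choice of additive kernel decides whether exploration can be confined to the boundary and the initial point. For standard Gaussian kernels and instances with an oblique point, this restriction keeps the optimal exponent in the worst case exactly when every component of the decoupling graph contains an odd cycle. For one constraint and three restricted blocks, a dimension-free guarantee holds on the product of the projections of the initial component.

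The results assume a correctly specified kernel and exact maximization over a continuous domain, and they have not been tested on hardware. The constants in Theorem 1 may be very large when the domain spans many lengthscales. The lower bound does not cover nonstandard families $\mathcal I$, or boundaries thickened by a fixed tolerance as in [2]. It remains open how much unmodeled interaction the odd-cycle mechanism can tolerate.
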